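# A Short Proof of the Correspondence between Neighbor Systems and Jump Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighbor systems, due to Hartvigsen (2010), generalize jump systems by allowing exchanges of arbitrary length. Shioura (2012) proved that every all-neighbor system, finite or infinite, is the image of a jump system under a bijection that preserves proper neighbors in both directions. We give a short, self-contained proof of this theorem. We first describe proper neighbors using only the order of the values in each coordinate. The theorem then reduces to one lemma, which is proved by three applications of the exchange axiom, without induction.

## 1 Introduction

A neighbor system, in the sense of Hartvigsen [2], is a set of integral vectors in which one can move from any member toward any other by changing at most two coordinates at a time. To state the definition, fix a finite set $E$. For $x,y\in\mathbb{Z}^E$, write

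$$[x,y]=\{z\in\mathbb{Z}^E \mid \min\{x(e),y(e)\}\le z(e)\le\max\{x(e),y(e)\}\ \ (\forall e\in E)\}$$

for the set of vectors *between* $x$ and $y$. A *direction* is a vector in $\{0,+1,-1\}^E$ whose support has size one or two.

Let $\mathcal{F}\subseteq\mathbb{Z}^E$ be nonempty. A *neighbor* of $x\in\mathcal{F}$ is the first member of $\mathcal{F}$ in a sequence $x+d,\ x+2d,\ \ldots$, where $d$ is a direction. We call $\mathcal{F}$ an *all-neighbor system* if the following holds:

> **(NS)** whenever $x,y\in\mathcal{F}$ and $x(i)\ne y(i)$, some neighbor $z$ of $x$ satisfies $z\in[x,y]$ and $z(i)\neq x(i)$.

Hartvigsen also considers variants that restrict the choice of $z$. All of them are special cases of all-neighbor systems.

**Jump Systems.** Let $\chi_e$ be the unit vector of $e\in E$, and put

$$U=\{\pm\chi_e\mid e\in E\},\qquad \mathrm{inc}(x,y)=\{p\in U\mid x+p\in[x,y]\}.$$

Bouchet and Cunningham [1] call a nonempty set $\mathcal{J}\subseteq\mathbb{Z}^E$ a *jump system* if the following holds:

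> **(J)** whenever $x,y\in\mathcal{J}$ and $p\in\mathrm{inc}(x,y)$, either $x+p\in\mathcal{J}$, or $x+p+q\in\mathcal{J}$ for some $q\in\mathrm{inc}(x+p,y)$.

Matroids, delta-matroids, and the sets of integral points of integral bisubmodular polyhedra all give jump systems [1]. Every jump system is an all-neighbor system [2], and the set $\{0,3\}\subseteq\mathbb{Z}$ shows that the converse fails.

**Shioura's Theorem.** Shioura [3, Theorem 3.1] showed that the two classes nevertheless have the same neighborhood structures. Given an all-neighbor system, he renumbers the values occurring in each coordinate by consecutive integers. He proves that the result is a jump system and that the renumbering preserves *proper neighbors*, which we define in Section 2.

His proof is the only earlier one known to us. It verifies (J) separately for exchanges in one and in two coordinates, using five auxiliary lemmas [3, Lemmas 3.4–3.8], two of which rest on induction. A further argument with four cases shows that proper neighbors are preserved. The paper [3] also contains polyhedral and algorithmic results, which we do not treat.

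**Our Results.** We prove Shioura's theorem in full (Theorem 3.1). The construction is his, and our contribution is a simpler verification, based on three observations.

1. In an all-neighbor system, proper neighbors can be recognized from the betweenness relation alone (Proposition 2.1 (i)). Their preservation therefore needs no case analysis.
2. This description is symmetric in the two vectors (Proposition 2.1 (ii)), so only one coordinate of an exchange has to be examined.
3. For that coordinate, three applications of the axiom handle both kinds of exchange at once (Lemma 3.2).

No result from the literature is used in the proof.

**Organization of This Paper.** Section 2 contains the first two observations. In Section 3 we derive the theorem from Lemma 3.2 and then prove that lemma.

## 2 Preliminaries

We write $\mathbf{0}$ for the zero vector and $\mathrm{supp}(x)$ for $\{e\in E\mid x(e)\ne0\}$. Inequalities between vectors are componentwise, and $x^+$ is the vector with components $\max\{x(e),0\}$. Note that $z\in[x,y]$ implies $[x,z]\subseteq[x,y]$. If moreover $z\ne y$, then $\|z-x\|_1<\|y-x\|_1$, and in particular $y\notin[x,z]$.

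Let $\mathcal{F}\subseteq\mathbb{Z}^E$, $x,y\in\mathcal{F}$, and $i\in E$. An *$i$-move from $x$ toward $y$* is a vector $z\in\mathcal{F}\cap[x,y]$ such that $z(i)\ne x(i)$ and $z-x$ is a positive multiple of a direction. Thus a move changes the coordinate $i$ and at most one other coordinate, by the same absolute amount. Any $i$-move can be shortened to one that is a neighbor of $x$. Hence (NS) is equivalent to the following:

> **(M)** whenever $x,y\in\mathcal{F}$ and $x(i)\neq y(i)$, there is an $i$-move from $x$ toward $y$.

Following [3], we call a neighbor $y$ of $x$ *proper* if, for some positive integer $\alpha$, one of the following holds:

- $y=x+\alpha p$ with $p\in U$;
- $y=x+\alpha(p+q)$ with $p,q\in U$ and $q\ne\pm p$, and none of $x+p,\ x+2p,\ \ldots,\ x+\alpha p$ belongs to $\mathcal{F}$.

We say that an ordered pair $(x,y)$ of members of $\mathcal{F}$ is *$i$-tight* if

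$$\{z\in\mathcal{F}\cap[x,y]\mid z(i)\ne x(i)\}=\{y\},$$

and *tight* if it is $i$-tight for some $i$. This definition makes sense for any set $\mathcal{F}$ and depends only on the order of the values in each coordinate.

**Proposition 2.1.** *Let $\mathcal{F}$ be an all-neighbor system and $x,y\in\mathcal{F}$.*

(i) *The vector $y$ is a proper neighbor of $x$ if and only if $(x,y)$ is tight.*

(ii) *Suppose that $(x,y)$ is $i$-tight, and write $\mathrm{supp}(y-x)=\{i,j\}$, where possibly $j=i$. Then $(y,x)$ is $j$-tight.*

*Proof.* We first note that

$$(x,y)\text{ is $i$-tight}\iff y\text{ is the unique $i$-move from $x$ toward $y$}. \tag{2.1}$$

The forward implication follows from (M). For the converse, take $z\in\mathcal{F}\cap[x,y]$ with $z(i)\ne x(i)$. By (M) there is an $i$-move from $x$ toward $z$. It is also an $i$-move toward $y$, so it equals $y$. Thus $y\in[x,z]$, which gives $z=y$.

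(i) Suppose that $y=x+\alpha(p+q)$ with $\alpha>0$, $p=\pm\chi_i$, and $q\in(U\setminus\{\pm p\})\cup\{\mathbf{0}\}$. Then the $i$-moves from $x$ toward $y$ are exactly the members of $\mathcal{F}$ among

$$x+\gamma p,\qquad x+\gamma(p+q)\qquad(\gamma=1,\ldots,\alpha).$$

By definition, $y$ is a proper neighbor of $x$ precisely when it has such a representation in which $y$ is the only listed vector belonging to $\mathcal{F}$. So (i) follows from (2.1).

(ii) By (i), the support has the stated form and $|y(i)-x(i)|=|y(j)-x(j)|=:\alpha$. Let $v$ be any $j$-move from $y$ toward $x$; one exists by (M). Since $v\in\mathcal{F}\cap[x,y]$ and $v\neq y$, the $i$-tightness of $(x,y)$ gives $v(i)=x(i)$. The move therefore changes the coordinate $i$, and hence also the coordinate $j$, by the amount $\alpha$. Thus $v=x$, and (2.1) shows that $(y,x)$ is $j$-tight. $\square$

**Remark 2.2.** For $|\mathrm{supp}(y-x)|=2$, the "only if" part of (i) is implicit in [3, Lemma 3.7].

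## 3 Correspondence between Neighbor Systems and Jump Systems

### 3.1 Result

**Theorem 3.1** (Shioura [3, Theorem 3.1])**.** *For every all-neighbor system $\mathcal{F}\subseteq\mathbb{Z}^E$, there are a jump system $\mathcal{J}\subseteq\mathbb{Z}^E$ and a bijection $\pi:\mathcal{J}\to\mathcal{F}$ such that, for all $x,y\in\mathcal{J}$,*

$$y\text{ is a proper neighbor of }x\text{ in }\mathcal{J}\iff\pi(y)\text{ is a proper neighbor of }\pi(x)\text{ in }\mathcal{F}.$$

For $e\in E$, let $\mathcal{F}_e=\{x(e)\mid x\in\mathcal{F}\}$. We derive the theorem from the next lemma, whose proof is in Section 3.2.

**Lemma 3.2.** *Let $(x,y)$ be an $i$-tight pair in an all-neighbor system $\mathcal{F}$. If $\lambda\in\mathcal{F}_i$ lies strictly between $x(i)$ and $y(i)$, then*

$$\mathrm{supp}(y-x)=\{i\}\qquad\text{and}\qquad|\lambda-x(i)|\ge\tfrac12\,|y(i)-x(i)|.$$

*Proof of Theorem 3.1.* For each $e\in E$, choose an increasing bijection $\pi_e:I_e\to\mathcal{F}_e$, where $I_e$ is a finite or infinite interval of integers. As in [3], put

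$$\pi(x)=(\pi_e(x(e))\mid e\in E),\qquad \mathcal{J}=\Big\{x\in\prod_{e\in E}I_e\ \Big|\ \pi(x)\in\mathcal{F}\Big\}.$$

Then $\pi:\mathcal{J}\to\mathcal{F}$ is a bijection that preserves the order in each coordinate. Consequently,

$$(x,y)\text{ is $i$-tight in }\mathcal{J}\iff(\pi(x),\pi(y))\text{ is $i$-tight in }\mathcal{F}. \tag{3.1}$$

We claim that

$$\|y-x\|_1\le2\quad\text{for every tight pair }(x,y)\text{ in }\mathcal{J}. \tag{3.2}$$

Let $(x,y)$ be $i$-tight, and put $x'=\pi(x)$ and $y'=\pi(y)$. By (3.1) and Proposition 2.1, we can write $\mathrm{supp}(y'-x')=\{i,j\}$, where $(x',y')$ is $i$-tight and $(y',x')$ is $j$-tight. Apply Lemma 3.2 to both pairs.

- If $j\ne i$, then for each $e\in\{i,j\}$ no element of $\mathcal{F}_e$ lies strictly between $x'(e)$ and $y'(e)$. Hence $|y(i)-x(i)|=|y(j)-x(j)|=1$.
- If $j=i$, then an element of $\mathcal{F}_i$ strictly between $x'(i)$ and $y'(i)$ can only be their midpoint. Hence $|y(i)-x(i)|\le2$.

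This proves (3.2).

Now let $x,y\in\mathcal{J}$ and $p\in\mathrm{inc}(x,y)$, with $\mathrm{supp}(p)=\{i\}$. Among the vectors $z\in\mathcal{J}\cap[x,y]$ with $z(i)\neq x(i)$, choose one that minimizes $\|z-x\|_1$. Then $(x,z)$ is $i$-tight, so $\|z-x\|_1\le2$ by (3.2). Therefore $z=x+p$, or $z=x+p+q$ for some $q\in\mathrm{inc}(x+p,y)$. This proves (J).

By its form and minimality, this $z$ is a neighbor of $x$, so $\mathcal{J}$ also satisfies (NS). Proposition 2.1 (i) thus applies to both $\mathcal{J}$ and $\mathcal{F}$, and turns (3.1) into the asserted equivalence. $\square$

### 3.2 Proof of Lemma 3.2

The statement is invariant under translations and under sign changes of coordinates, so we may assume that $x=\mathbf{0}$ and $y\ge\mathbf{0}$. By Proposition 2.1 (i), every nonzero component of $y$ equals $\alpha:=y(i)$. Let $\beta$ be the least positive element of $\mathcal{F}_i$, so that $0<\beta\le\lambda<\alpha$. It suffices to show that $y=\alpha\chi_i$ and $\alpha\le2\beta$. We apply (M) three times.

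*First move.* Let $u$ be an $i$-move from $\mathbf{0}$ toward some $w\in\mathcal{F}$ with $w(i)=\beta$. The minimality of $\beta$ gives $u(i)=\beta$. Since $0<u(i)<y(i)$, tightness implies $u\notin[\mathbf{0},y]$. Hence $u=\beta(\chi_i\pm\chi_k)$ for some $k\ne i$, and the plus sign is possible only if $y(k)=0$. In that case we change the sign of the coordinate $k$, which leaves $\mathbf{0}$, $y$, and $\mathcal{F}_i$ unchanged. So we may assume that

$$u=\beta(\chi_i-\chi_k)\le y.$$

*Second move.* Since $u(k)<0\le y(k)$, there is a $k$-move $v$ from $u$ toward $y$. It satisfies $u\le v\le y$ and $v(k)>-\beta$. In particular, $v(i)>0$ and every component of $v$ is greater than $-\beta$.

*Third move.* Let $z$ be an $i$-move from $\mathbf{0}$ toward $v$. The minimality of $\beta$ gives $z(i)\ge\beta$. A negative component of $z$ would equal $-z(i)\le-\beta$, which is impossible for a vector in $[\mathbf{0},v]$. Therefore

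$$\mathbf{0}\le z\le v^+\le y.$$

Since $z(i)\ne0$, tightness forces $z=y$, and so $v^+=y$.

In particular $v(i)=\alpha$, so the second move increased the coordinate $i$ by $\alpha-\beta>0$. It also increased the coordinate $k$, and hence

$$v=u+(\alpha-\beta)(\chi_i+\chi_k)=\alpha\chi_i+(\alpha-2\beta)\chi_k.$$

Thus $y(k)=\max\{\alpha-2\beta,0\}<\alpha$. As $y(k)\in\{0,\alpha\}$, we obtain $y(k)=0$. This gives $\alpha\le2\beta$ and $y=v^+=\alpha\chi_i$, as required. $\square$

**Remark 3.3.** For exchanges in one coordinate, the first move and the inequality $\alpha\le2\beta$ appear as Claims 1 and 2 in the proof of [3, Lemma 3.6]. There the inequality comes from an inductive lemma that brings the coordinate $k$ all the way back to zero. Here it is enough to raise that coordinate once, because an $i$-move from $\mathbf{0}$ is then too long to use $-\chi_k$.

**Remark 3.4.** The bound in Lemma 3.2 is attained. For any positive integer $m$, the set $\mathcal{F}=\{(0,0),(m,-m),(2m,0)\}$ is an all-neighbor system in which the pair $((0,0),(2m,0))$ is $1$-tight and $m\in\mathcal{F}_1$.
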